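\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\bar{X}}

\title{A Note on Lossless Conversion between In-Expectation and High-Probability Bounds for Consistent Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Converting an in-expectation risk bound into a high-probability bound, or back, usually degrades the rate. The classical bounds of noise-free learning have a special form, however: they hold for every distribution and for every predictor that fits the sample. We show that bounds of this form can be converted without loss. For every class of classifiers, the best high-probability bound equals the best in-expectation bound plus $\ln(1/\delta)/n$, up to a remainder that is of lower order when this sum is small but much larger than the VC dimension divided by $n$. We prove this by computing both bounds, with their leading constant, from a discounted version of the growth function. For halfspaces in $\mathbb{R}^k$, $k\ge2$, the best in-expectation bound turns out to be $(\lfloor k/2\rfloor+o(1))\ln(n)/n$. For other losses, including unbounded ones under the witness condition, we give a conversion that loses only constant factors.
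\end{abstract}

\section{Introduction}
The risk of a trained predictor depends on the random sample, and a generalization bound controls either its mean or its quantiles. \citet{mey} studies how a bound of one kind yields a bound of the other kind for the same learner. Both directions come at a price. Markov's inequality turns an expected risk of $\gamma(n)$ into the bound $\gamma(n)/\delta$ at confidence $1-\delta$. His conversion in the other direction, which allows unbounded losses under the witness condition of \citet{witness}, turns $1/(\delta n)$ into a rate of $1/\sqrt n$, and $\ln(1/\delta)/n$ into $\ln(n)/n$. For an individual learner some loss is unavoidable, as \citet{oig} construct learners that are optimal in expectation and for which Markov's inequality is tight. The known general remedies replace the learner by a different one \citep{hklw,optimalpac,dughmi}.

The classical bounds of \citet{vc} and \citet{blumer} are not about an individual learner. They apply to all predictors that are consistent with the sample, under all realizable distributions. We ask whether these two quantifiers are already enough for a lossless conversion, with no change to the learner. The answer is yes. For the zero-one loss the optimal bounds of the two kinds satisfy
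\begin{equation}\label{eq:informal}
\gamma(n)\approx\frac{\Psi(n)}{n}
\qquad\text{and}\qquad
\epsilon(\delta,n)\approx\frac{\Psi(n)+\ln(1/\delta)}{n},
\end{equation}
where $e^{\Psi(n)}$ counts the error patterns on $n$ points, and a pattern with $j$ errors counts as $e^{-j}$. A similar split into two terms was observed by \citet{ma} for the minimax quantiles of several particular estimation problems.

To our knowledge neither quantity in \eqref{eq:informal} had been determined for a general class, even up to a constant factor. For VC dimension $d$ the classical bound has order $(d\ln(n/d)+\ln(1/\delta))/n$. It is attained by some classes \citep{auer}, and the best constant for the worst class goes back to \citet{kpw}. For a given class with star number $\mathfrak{s}$, \citet{hanneke} places $n\gamma(n)$ between the orders $d+\ln\min\{\mathfrak{s},n\}$ and $d\ln(e\min\{\mathfrak{s},n\}/d)$, which can differ by a factor of $d$. \citet{zh} refine the upper bound with local entropies, and prove lower bounds for noisy labels. The multiclass bounds of \citet{daniely} leave a logarithmic gap. Our result closes these gaps for each class. It also gives the leading constant whenever $\Psi(n)+\ln(1/\delta)$ is large compared to $d$ and small compared to $n$.

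\section{Preliminaries}
Let $\F$ be a set of predictors $f:\mathcal{X}\to\mathcal{Y}$ and let $l$ be a non-negative loss. Under a distribution $\mathbb{P}$ on $\mathcal{X}\times\mathcal{Y}$ the risk of $f$ is $R(f):=\E_{x,y}[l(f(x),y)]$. We call $\mathbb{P}$ \emph{realizable} if some target $f^*\in\F$ has $R(f^*)=0$, in which case risk and excess risk agree. A predictor is \emph{consistent} with a sample if its loss is zero on all sample points. For an i.i.d.\ sample of size $n$ we set
\[
\X_n:=\sup\{R(f): f\in\F \text{ is consistent with the sample}\}.
\]
We make the usual assumption that such suprema, and the choice of a predictor that comes close to them, are measurable. This is automatic if $\F$ is countable or $\mathbb{P}$ is discrete, and the lower bounds of Theorem \ref{thm:main} use only finitely supported distributions. The letter $C$ denotes a universal constant that may change between occurrences.

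\subsection{The Two Optimal Bounds}
A bound for all consistent learners is a bound on $\X_n$. The best such in-expectation and high-probability bounds are
\[
\gamma(n):=\sup_{\mathbb{P}}\E[\X_n],
\qquad
\epsilon(\delta,n):=\inf\Big\{\epsilon\ge0:\ \sup_{\mathbb{P}}P(\X_n>\epsilon)\le\delta\Big\},
\]
where $\mathbb{P}$ ranges over the realizable distributions. Our aim is to recover each of these from the other.

\section{In-Expectation Determines High-Probability}
In this section $l$ is the zero-one loss, and the label set $\mathcal{Y}$ is arbitrary.

\paragraph{The Discounted Growth Function}
For a target $f^*\in\F$ and a finite set $T\subseteq\mathcal{X}$ the family of \emph{error sets} is
\[
\A(f^*,T):=\big\{\{x\in T: f(x)\neq f^*(x)\}: f\in\F\big\}.
\]
It always contains the empty set. Let $d$ be the largest size of a set $T$ for which some $\A(f^*,T)$ contains all subsets of $T$. This is the VC dimension for binary labels, and the graph dimension in general. We assume that $d$ is finite. We also assume that some two predictors agree at one point and differ at another, since otherwise $\X_n=0$. In particular $d\ge1$. For $\lambda>0$ define
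\[
\Psi_\lambda(n):=\ln\ \max_{f^*\in\F,\ 1\le|T|\le n}\ \sum_{A\in\A(f^*,T)}e^{-\lambda|A|},
\qquad
\Psi(n):=\Psi_1(n).
\]
This quantity is non-negative and does not increase with $\lambda$. At $\lambda=0$ and for binary labels it would be the logarithm of the growth function. Weighting hypotheses by their error is a familiar way to improve upper bounds \citep{hkst}, and the number of small sets in a family is known in geometry as its shallow-cell complexity \citep{chan}. Our remainder terms are expressed through
\[
r(v):=d\ln(4+v/d),
\]
which satisfies $r(v)\ge d$, and $r(v)/v\to0$ as $v/d\to\infty$.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $0<\delta\le\frac12$, and write $t:=\ln(1/\delta)$ and $\Lambda:=\Psi(n)+t$. Then
\begin{equation}\label{eq:mainexp}
|n\gamma(n)-\Psi(n)|\le C\,r(\Psi(n))
\end{equation}
and
\begin{equation}\label{eq:mainhp}
\Lambda-C\,r(\Lambda)-\frac{t^2}{2n}\ \le\ n\,\epsilon(\delta,n)\ \le\ \Lambda+C\,r(\Lambda).
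\end{equation}
\end{theorem}

The term $t^2/(2n)$ reflects the fact that the risk cannot exceed one. Eliminating $\Psi$ gives the conversion.

\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{thm:main},
\[
\Big|\epsilon(\delta,n)-\gamma(n)-\frac{t}{n}\Big|\le \frac{C\,r(n\gamma(n)+t)}{n}+\frac{t^2}{2n^2}.
\]
\end{corollary}
\begin{proof}
By \eqref{eq:mainexp} we have $\Psi(n)\le n\gamma(n)+\Psi(n)/2+Cd$. Hence $\Lambda\le 2(n\gamma(n)+t)+Cd$, and so $r(\Psi(n))\le r(\Lambda)\le C\,r(n\gamma(n)+t)$. Now combine \eqref{eq:mainexp} and \eqref{eq:mainhp}.
\end{proof}

We prove the theorem in three parts. The first shows that $\Psi_\lambda(n)$ reacts only weakly to changes of $\lambda$ and $n$. This lets us use very different values of these parameters in the upper and the lower bounds, and still arrive at the same leading term.

\subsection{Changing the Discount and the Sample Size}
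We use the one-inclusion rule of \citet{hlw}, in the following form. Let $\A$ be a family of subsets of a finite set $T$, with VC dimension at most $d$. There is a deterministic rule that guesses whether $x\in A$ after seeing only $x$, a set $U\subseteq T\setminus\{x\}$ and $A\cap U$. For all $A\in\A$ and $U\subseteq T$, at most $d$ points $x\in U$ are guessed wrongly from $U\setminus\{x\}$. Applying such a rule on a random subset is an idea from the packing lemma of \citet{packing}.

\begin{lemma}\label{lem:stable}
For all $n\ge1$ the following inequalities hold.
\begin{align}
\Psi_\lambda(n)&\le\Psi(n)+10d\ln(e/\lambda) &&\text{for } 0<\lambda\le1, \label{eq:small}\\
\Psi_\lambda(n)&\ge\Psi(n)-20d\lambda &&\text{for } \lambda\ge1, \label{eq:large}\\
\Psi(N)&\le\Psi(n)+41d\ln(eN/n) &&\text{for } N\ge n. \label{eq:size}
\end{align}
\end{lemma}
\begin{proof}
We first show that for all $\lambda>0$
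\begin{equation}\label{eq:double}
\Psi_{2\lambda}(n)\ge\Psi_\lambda(n)-d(4+6\lambda).
\end{equation}
Let $\A=\A(f^*,T)$ attain $\Psi_\lambda(n)$. Put each point of $T$ independently into $U$ with probability $\frac14$, into $V$ with probability $\frac14$, and into neither otherwise. For $A\in\A$ let $D_A$ be the set of points outside $U$ that are guessed wrongly from $U$. Let $e_x$ indicate a wrong guess at $x$ from $U\setminus\{x\}$. Since $e_x$ is independent of the event $x\in U$,
\[
\E|D_A|=\frac34\sum_{x\in T}\E[e_x]=3\,\E\Big[\sum_{x\in U}e_x\Big]\le3d.
\]
If $D_A\subseteq V$, all guesses outside $U\cup V$ are correct. The map $A\mapsto A\cap(U\cup V)$ is therefore injective on the sets with $D_A\subseteq V$, and its values lie in $\A(f^*,U\cup V)$. Writing $I(\cdot)$ for the indicator of an event, we obtain
\begin{align}
e^{\Psi_{2\lambda}(n)}
&\ge\sum_{A\in\A}\E\big[I(D_A\subseteq V)\,e^{-2\lambda|A\cap(U\cup V)|}\big]\notag\\
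&\ge\sum_{A\in\A}\E\big[3^{-|D_A|}\,e^{-2\lambda(|A\cap U|+|D_A|+|A\setminus U|/3)}\big]\label{eq:j1}\\
&\ge\sum_{A\in\A}e^{-3d(\ln3+2\lambda)}\,e^{-\lambda|A|}.\label{eq:j2}
\end{align}
For \eqref{eq:j1} we condition on $U$. Each remaining point then lies in $V$ with probability $\frac13$, so $D_A\subseteq V$ has probability $3^{-|D_A|}$. Given also this event, $|A\cap V|$ has mean at most $|D_A|+|A\setminus U|/3$, and Jensen's inequality applies. Step \eqref{eq:j2} is Jensen's inequality in $U$, where $\E[|A\cap U|+|A\setminus U|/3]=|A|/2$. This proves \eqref{eq:double}.

For $\lambda\le1$ let $j=\lceil\log_2(1/\lambda)\rceil$. Summing \eqref{eq:double} over the discounts $2^{-j},\dots,2^{-1}$ gives $\Psi_\lambda(n)\le\Psi(n)+d(4j+6)$, which implies \eqref{eq:small}. For $\lambda\ge1$ let $j=\lceil\log_2\lambda\rceil$. Summing over $1,\dots,2^{j-1}$ gives $\Psi_\lambda(n)\ge\Psi(n)-10d\,2^j$, which implies \eqref{eq:large}.

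For \eqref{eq:size} put $\lambda=2+\ln(N/n)$. We claim that $e^{\Psi_\lambda(N)}\le2e^{\Psi(n)}$. Let $\A(f^*,T)$ attain $\Psi_\lambda(N)$, where we may assume $|T|>n$. A uniformly random $n$-subset of $T$ contains a given set of size $a\le n$ with probability at least $\binom na/\binom Na\ge(n/(eN))^a$. Averaging over this subset shows that the error sets of size at most $n$ contribute at most $e^{\Psi(n)}$ to $e^{\Psi_\lambda(N)}$. The larger sets contribute at most
\[
\sum_{a>n}\binom Na\Big(\frac{n}{e^2N}\Big)^a\le\sum_{a>n}e^{-a}\le1\le e^{\Psi(n)}.
\]
This proves the claim, and \eqref{eq:size} follows from it and \eqref{eq:large}.
\end{proof}

\subsection{The Upper Bounds}
We use double sampling with a long second sample, as \citet{kpw} do.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:main}]
Fix a realizable distribution and an integer $K\ge1$. Extend the sample by $Kn$ further points to a total of $N=(K+1)n$. If $\X_n>\epsilon$, choose a consistent predictor with risk above $\epsilon$. A binomial variable is at least the integer part of its mean with probability at least $\frac12$ \citep{kaas}. With at least this conditional probability, the predictor errs on $Kn\epsilon-1$ or more of the new points.

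Now condition on the $N$ points and order them at random. A fixed set of $a$ of them avoids the first $n$ positions with probability at most $(K/(K+1))^a\le e^{-a/(K+1)}$. We write $\frac1{K+1}=\frac1{K+2}+\lambda$ with $\lambda=\frac1{(K+1)(K+2)}$. Repeated sample points enlarge the error patterns without increasing their number, so a union bound over the patterns gives
\[
P(\X_n>\epsilon)\le2\exp\Big(\Psi_\lambda(N)-\frac{Kn\epsilon-1}{K+2}\Big).
\]
By \eqref{eq:small} and \eqref{eq:size} we have $\Psi_\lambda(N)\le\Psi(n)+Cd\ln(K+2)$. Hence for all $t>0$
\begin{equation}\label{eq:tail}
P\Big(n\X_n>\big(1+\tfrac2K\big)(\Psi(n)+t)+Cd\ln(K+2)\Big)\le e^{-t}.
\end{equation}
The choice $K=\lceil1+\Lambda/d\rceil$ gives the upper bound in \eqref{eq:mainhp}. Choosing $K=\lceil1+\Psi(n)/d\rceil$ and integrating over $t$ gives the upper bound in \eqref{eq:mainexp}.
\end{proof}

\subsection{The Lower Bounds}
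A large value of $\Psi(n)$ says that a random set misses many error sets \emph{on average}. That average could be due to a rare event, for instance if all large error sets share a large common part. Here the freedom to choose the distribution helps. Once we give probability zero to one suitable error set, the logarithm of the count is large on average too. The proof is a planting argument of the kind used for the sunflower and spread lemmas \citep{alwz,spread}.

\begin{lemma}\label{lem:plant}
Let $\A$ be a non-empty family of subsets of a finite set $T$, and let $W$ contain each point of $T$ independently with probability $p\in(0,1)$. There is an $A_0\in\A$ such that $\B:=\{A\setminus A_0:A\in\A\}$ satisfies
\[
\E\big[\ln|\{B\in\B:B\subseteq W\}|\big]\ge\ln\sum_{A\in\A}(p/2)^{|A|}.
\]
\end{lemma}
\begin{proof}
Draw $A_0\in\A$ with probability proportional to $(p/2)^{|A_0|}$, independently of $W$, and let $U=A_0\cup W$. Given $A_0$, the set $U$ is distributed as $W$ conditioned to contain $A_0$. The Kullback--Leibler divergence of this law from the law of $W$ is $|A_0|\ln(1/p)$, so the mutual information between $A_0$ and $U$ is at most $\E|A_0|\ln(1/p)$. Let $M$ be the number of members of $\A$ inside $U$, and let $H$ denote entropy. Then
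\[
\E[\ln M]\ge H(A_0\mid U)\ge H(A_0)-\E|A_0|\ln(1/p).
\]
These $M$ members give at least $M2^{-|A_0|}$ different sets $A\setminus A_0$, and all of them lie in $W$. On average over $A_0$, the left hand side of the claim is thus at least $H(A_0)-\E|A_0|\ln(2/p)$. This equals the right hand side.
\end{proof}

Next we need to pass from many missed sets to one heavy missed set. The following inequality is due to \citet{barvinok}, who prove it for logistic weights. We include the short proof of the version we need.

\begin{lemma}\label{lem:weights}
If $\B$ is a non-empty family of subsets of a finite set, and the $\xi_x$ are independent exponential variables with mean one, then $\E[\max_{B\in\B}\sum_{x\in B}\xi_x]\ge\ln|\B|$.
\end{lemma}
\begin{proof}
We use induction on the size of the ground set, the empty case being trivial. Fix a point $x$. If all members contain $x$, or none does, we can delete it. Otherwise let $e^a$ members avoid $x$ and $e^b$ members contain it. Conditioning on $\xi_x$ and applying the induction hypothesis to both groups bounds the expectation from below by $\E[\max\{a,b+\xi_x\}]$. This equals $a+e^{b-a}$ if $a\ge b$, and $b+1$ otherwise. In both cases it is at least $\ln(e^a+e^b)$.
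\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:main}]
Write $\Psi=\Psi(n)$. We take $v=\Psi$ to prove \eqref{eq:mainexp} and $v=\Lambda$ to prove \eqref{eq:mainhp}, and set
\[
\eta:=\frac{1}{4+v/d},\qquad r:=r(v)=d\ln\frac1\eta,\qquad p:=\frac{\eta^4}{1+\eta},\qquad \lambda:=\ln\frac2p.
\]
Then $\eta\le\frac14$, $\eta v\le r$ and $2\ln2\le\lambda\le5\ln(1/\eta)$.

\emph{Step 1: the support.}
Let $\A(f^*,T)$ attain $\Psi_\lambda(n)$, which is at least $\Psi-100r$ by \eqref{eq:large}. Draw an error set $A$ with probability proportional to $e^{-\lambda|A|}$. We have
\[
0\le\Psi_\lambda(n)=H(A)-\lambda\E|A|\le|T|\ln2-\lambda\E|A|,
\]
so $\E|A|\le|T|/2$. Hence some $x_0\in T$ lies in $A$ with probability at most $\frac12$. We apply Lemma \ref{lem:plant} to the error sets that avoid $x_0$. This gives a set $A_0$ and a family $\B$ of subsets of $T_0:=T\setminus(A_0\cup\{x_0\})$ with
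\begin{equation}\label{eq:count}
\E\big[\ln|\{B\in\B:B\subseteq W\}|\big]\ge\Psi_\lambda(n)-\ln2\ge\Psi-101r.
\end{equation}
The family $\B$ contains the empty set, and each of its members is an error set on $T_0\cup\{x_0\}$.

\emph{Step 2: from weights to a distribution.}
For weights $w\in[0,\infty)^{T_0}$ write $w(B)=\sum_{x\in B}w_x$ and $a=w(T_0)/n$. Let $\mathbb{P}_w$ give mass proportional to $w_x$ to each $x\in T_0$ and mass proportional to $n$ to $x_0$, with labels from $f^*$. A draw from $\mathbb{P}_w$ differs from $x_0$ with probability $a/(1+a)\le1-e^{-a}$. It can therefore be coupled with a Poisson process of intensity $w/n$ on $T_0$, so that it is either $x_0$ or a point of the process. Superposing $n$ independent copies, we find a Poisson process of intensity $w$ that contains all sample points other than $x_0$. Consequently,
\begin{equation}\label{eq:couple}
\text{if this process misses } B\in\B, \text{ then }\quad n\X_n\ge\frac{w(B)}{1+w(T_0)/n}.
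\end{equation}

\emph{Step 3: random weights.}
Independently for each $x\in T_0$, let $w_x$ be exponential with rate $\eta$ with probability $\eta^3$, and zero otherwise. Then $\E[w(T_0)]\le\eta^2n$. Let $W$ be the set of points of positive weight that the Poisson process misses. The density of the event that $x\in W$ and $w_x=s$ is
\begin{equation}\label{eq:density}
\eta^3\cdot\eta e^{-\eta s}\cdot e^{-s}=p\cdot(1+\eta)e^{-(1+\eta)s}.
\end{equation}
So $W$ contains each point independently with probability $p$, and given $W$ its weights are independent exponentials with rate $1+\eta$. Let $Z:=\max\{w(B):B\in\B,\ B\subseteq W\}$. By Lemma \ref{lem:weights} and \eqref{eq:count},
\[
\E[Z]\ge\frac{\Psi-101r}{1+\eta}\ge\Psi-102r.
\]
From \eqref{eq:density} we also get $\E[I(x\in W)e^{w_x}]=\eta^3\le e^{-1}$. Thus $\E[e^Z]\le\sum_{B\in\B}e^{-|B|}\le e^{\Psi}$, and in particular $\E[(Z-\Psi)_+]\le1$. Together these bounds give
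\begin{equation}\label{eq:conc}
\E|Z-\Psi|\le104r.
\end{equation}
By \eqref{eq:couple} we have $(\Psi-n\X_n)_+\le|Z-\Psi|+\Psi\,w(T_0)/n$. Taking expectations, there is a fixed $w$ such that under $\mathbb{P}_w$
\begin{equation}\label{eq:short}
\E[(\Psi-n\X_n)_+]\le105r.
\end{equation}
With $v=\Psi$ this proves the lower bound in \eqref{eq:mainexp}.

\emph{Step 4: the confidence term.}
Let $v=\Lambda$. If $t\le5r$, then \eqref{eq:short} and Markov's inequality give $P(n\X_n>\Psi-315r)\ge\frac23>\delta$, so $n\epsilon(\delta,n)\ge\Lambda-320r$.

Suppose next that $\Psi\le832r$. Take two predictors that agree at one point and differ at another, and let one of them be the target. Give mass $\rho$ to the point where they differ and the rest to the other point. Then $P(\X_n\ge\rho)\ge(1-\rho)^n$, and so
\[
n\epsilon(\delta,n)\ge n(1-e^{-t/n})\ge t-\frac{t^2}{2n}\ge\Lambda-832r-\frac{t^2}{2n}.
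\]

It remains to treat $t>5r$ and $\Psi>832r$. By \eqref{eq:conc} and Markov's inequality, with probability at least $\frac12$ we have both $|Z-\Psi|\le416r$ and $w(T_0)\le4\eta^2n$. This range of $Z$ has length at most $\Psi$, so it is covered by at most $3/\eta$ intervals $[z,(1+\eta)z]$ with $z\ge\Psi-416r\ge\Psi/2$. We can thus fix one such $z$, and weights $w$ with $w(T_0)\le4\eta^2n$, such that with probability at least $\eta/6$ the process misses some $B\in\B$ with $z\le w(B)\le(1+\eta)z$. Define
\[
t':=t-\ln(12/\eta)\ge t-3r>0,\qquad \kappa:=1+\frac{t'}{(1+\eta)z}\le1+\frac td\le\frac1\eta.
\]
We obtain a process of intensity $\kappa w$ by adding an independent process of intensity $(\kappa-1)w$, and the latter misses $B$ with probability at least $e^{-t'}$. With probability at least $e^{-t'}\eta/6=2\delta$, the combined process therefore misses a set $B\in\B$ with
\[
\kappa w(B)\ge z+\frac{t'}{1+\eta}\ge\Lambda-420r.
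\]
Since $\kappa w(T_0)/n\le4\eta$, statement \eqref{eq:couple} for the weights $\kappa w$ shows that $n\X_n\ge\Lambda-424r$ with probability at least $2\delta$ under $\mathbb{P}_{\kappa w}$. This completes the proof.
\end{proof}

\subsection{Consequences and Examples}
When $\Psi(n)$ is of order $d$, the remainder is as large as the main term, but the rate is still determined. Let $n\ge d$, so that $\Psi(n)\ge d\ln(1+e^{-1})$. For a suitable target there are $j=\max\{d-1,1\}$ points on which every error pattern occurs without an error at one further point. Give mass $1/(8n)$ to each of the $j$ points and the rest to the further point. With probability at least $\frac34$ the sample misses at least half of the $j$ points, and then $n\X_n\ge d/32$. We use this bound when the main term is at most a large constant times $d$, and Theorem \ref{thm:main} otherwise. For $n\ge d$ and $e^{-n}\le\delta\le\frac12$ this shows that both relations in \eqref{eq:informal} always hold up to universal constant factors.

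\citet{mey} closes by asking for assumptions under which a convex function of the excess risk can be controlled through an in-expectation bound. Inequality \eqref{eq:tail} with $K=6$ gives such a statement. For $n\ge d$ and every realizable distribution,
\[
\E\big[e^{n\X_n/2}\big]\le3e^{2\Psi(n)/3+Cd}\le e^{Cn\gamma(n)}.
\]

\paragraph{Halfspace Example}
Let $\F$ consist of the indicators of closed affine halfspaces in $\mathbb{R}^k$, where $k\ge2$. We claim that $\Psi(n)=\lfloor k/2\rfloor\ln n+O_k(1)$. For the lower bound take $n$ points on the moment curve and a target that contains none of them. Cyclic polytopes are neighborly, so any $\lfloor k/2\rfloor$ of the points form an error set.

For the upper bound, code the target labels of $x_1,\dots,x_n$ as $y_i=\pm1$ and put $a_i=y_i(x_i,1)\in\mathbb{R}^{k+1}$. On a finite set every halfspace labeling is realized by a parameter $\theta$ with no point on the boundary, and its error set is $\{i:\langle a_i,\theta\rangle<0\}$. The target has such a parameter $\theta^*$, and we rescale each $a_i$ by a positive factor so that $\langle a_i,\theta^*\rangle=1$. The error sets are now cut off by halfspaces from $n$ points in a $k$-dimensional affine space. By \citet{clarkson}, the number of such sets of size at most $j$ is $O_k(n^{\lfloor k/2\rfloor}(j+1)^{\lceil k/2\rceil})$. Summing against $e^{-j}$ proves the claim. Theorem \ref{thm:main} then gives, as $n\to\infty$ with $\delta\le\frac12$ and $\ln(1/\delta)=o(n)$,
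\[
\gamma(n)=\frac{\lfloor k/2\rfloor\ln n+O_k(\ln\ln n)}{n},
\qquad
\epsilon(\delta,n)=(1+o(1))\,\frac{\lfloor k/2\rfloor\ln n+\ln(1/\delta)}{n}.
\]
The coefficient of $\ln n$ is less than half the VC dimension $k+1$, and it is the same in dimensions two and three.

\paragraph{Threshold Example}
The order of the remainder $r$ in \eqref{eq:mainhp} and in Corollary \ref{cor:main} cannot be improved in general. Let $\mathcal{X}$ consist of $d\ge2$ copies of $[0,1]$, and let $\F$ consist of the indicators of unions of initial segments, one in each copy. Each copy has at most two error sets of any given size, so $\Psi(n)\le d\ln(1+\frac2{e-1})\le d$ and $n\gamma(n)\le Cd$. Under the uniform distribution with target zero, $n\X_n$ converges in law to a sum of $d$ independent standard exponentials. This sum exceeds $s$ with probability at least $e^{-s}(s/d)^{d-1}$. For $t>d$ it follows that $\liminf_n n\epsilon(\delta,n)\ge t+(d-1)\ln(t/d)$.

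\paragraph{Fixed Distribution Example}
The quantifier over distributions is needed. Take the uniform distribution on $M$ disjoint pairs of points. Let $\F$ contain the zero function, which is the target, and the indicators of all sets with exactly one point from each pair. Then $\X_n=0$ if the sample contains a full pair, and $\X_n=\frac12$ otherwise. For $M\sim n^2/(4s)$ the second case has probability tending to $e^{-s}$. So the expectation can be made arbitrarily small, while the best bound at any fixed level $\delta<e^{-s}$ is $\frac12$ for all large $n$.

\section{Each Guarantee Implies the Other for General Losses}
For a general non-negative loss, counting error patterns no longer describes the risk. A direct conversion is still possible if we accept constant factors.

\paragraph{The Witness Condition}
For a realizable distribution, the $(u,c)$-witness condition of \citet{witness} requires that
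\[
\E_{x,y}\big[l(f(x),y)\,I(l(f(x),y)\le u)\big]\ge c\,R(f)\qquad\text{for all } f\in\F.
\]
Let $R^u$ and $\X^u_n$ be defined like $R$ and $\X_n$, but for the truncated loss $\min\{l,u\}$. Truncation does not change which predictors are consistent, so the condition gives $\X_n\le\X_n^u/c$. If the loss is bounded by $u$, nothing is truncated and $c=1$.

The next theorem assumes a bound at a single confidence level. Its proof applies this bound to the empirical distribution, as in the folklore reduction from transductive to PAC learning \citep[see][]{dughmi}.

\begin{theorem}\label{thm:general}
Assume that $P(\X^u_m>\epsilon_0)\le\frac12$ for all finitely supported realizable distributions. Let $\mathbb{P}$ be a realizable distribution that satisfies the $(u,c)$-witness condition. Then for all $n\ge2m$ and $\delta\in(0,1)$,
\[
P\Big(\X_n>\frac1c\max\Big\{4\epsilon_0,\frac{16u\ln(2/\delta)}{n}\Big\}\Big)\le\delta
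\qquad\text{and}\qquad
\E[\X_n]\le\frac1c\Big(4\epsilon_0+\frac{32u}{n}\Big).
\]
\end{theorem}
\begin{proof}
Fix $\epsilon\ge4\epsilon_0$. Let $S$ be the $n$-sample. Draw $m$ independent uniform indices from $\{1,\dots,n\}$, and let $S'$ be the corresponding sequence of sample points. If some predictor with $R^u(f)>\epsilon$ is consistent with $S'$, let $h$ be such a predictor, chosen as a function of $S'$ alone. Let $G$ be the event that $h$ exists and has average truncated loss at most $\epsilon_0$ on $S$. We claim that
\begin{equation}\label{eq:resample}
\tfrac12P(\X_n^u>\epsilon)\le P(G)\le e^{-n\epsilon/(16u)}.
\end{equation}
For the first inequality we condition on a sample $S$ with $\X_n^u>\epsilon$. A predictor consistent with $S$ is consistent with $S'$, so $h$ exists for all choices of indices. Moreover $S'$ is an i.i.d.\ sample from the empirical distribution of $S$, which is almost surely realizable. The assumption, applied to this distribution, gives $P(G\mid S)\ge\frac12$.

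For the second inequality we condition on the indices and on $S'$, which fixes $h$. At least $n/2$ points of $S$ were not selected, and they are still i.i.d.\ from $\mathbb{P}$. The total truncated loss of $h$ on them has mean $\mu\ge n\epsilon/2$. On $G$ this total is at most $n\epsilon_0\le\mu/2$. By the Chernoff bound for variables in $[0,u]$, that has probability at most $e^{-\mu/(8u)}$.

Both statements now follow from \eqref{eq:resample} and $\X_n\le\X^u_n/c$, the second by integrating over $\epsilon$.
\end{proof}

Theorem \ref{thm:general} works in both directions. An in-expectation bound $\gamma(m)$ for the truncated loss allows $\epsilon_0=2\gamma(m)$, and a high-probability bound allows $\epsilon_0=\epsilon(\frac12,m)$. In particular, suppose that one of the two example bounds of \citet{mey}, $1/(\delta n)$ or $\ln(1/\delta)/n$, holds for the truncated loss for all consistent learners and all realizable distributions. Then the expected risk has order $1/n$, and the first bound improves itself to the order $\ln(2/\delta)/n$.

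We do not know whether the constants in Theorem \ref{thm:general} can be brought close to one, as they can for the zero-one loss. Theorem \ref{thm:main} also leaves the leading constant undetermined when $\Psi(n)+\ln(1/\delta)$ is of order $d$. In that range a change of the discount alters $\Psi_\lambda(n)$ by as much as its own order, so a finer quantity would probably be needed.

\end{document}
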